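\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ip}[2]{\Big\langle #1,#2\Big\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf A Short Proof of the Turnpike Property for Non-Homogeneous
Linear-Quadratic Control Problems with Regime Switching}
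\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We give a short, self-contained proof of the strong turnpike theorem of Mei,
Wang and Yong for stochastic linear-quadratic control with finitely many
regimes. As in their theorem, the system is stabilizable, the weights are
positive definite, and the non-homogeneous terms are adapted processes whose
second moments have uniformly bounded integrals over unit intervals. The proof
tests the first-order optimality condition with two variations. It uses no
differential Riccati equation and no convergence rate for Riccati equations or
backward stochastic differential equations. It also improves the exponents of
the original estimate.

\medskip
\noindent{\bf Keywords.} Turnpike property, stochastic linear-quadratic control,
regime switching, algebraic Riccati equation, first variation.

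\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93D23, 93E20.

\section{Introduction}

On a complete probability space $(\Omega,\mathscr F,\mathbb P)$, take a scalar
Brownian motion $W$ and an independent Markov chain $\alpha$ with finite state
space $\cM$ and generator $(\lambda_{\imath\jmath})$. Let
$\F=\{\mathscr F_t\}_{t\ge0}$ be the augmented filtration they generate, and let
$L^2_\F(0,T)$ denote the progressively measurable processes that are square
integrable on $[0,T]\times\Omega$. A control $u\in\sU[0,T]=L^2_\F(0,T;\R^m)$
drives the {\it state equation}
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\\
&X(0)=x\in\R^n,\qquad \alpha(0)=\imath\in\cM,
\end{aligned}\right.
\end{equation}
and incurs the cost
\begin{equation}\label{cost}
J_T(u)=\E\int_0^T\Big[\frac12\Ip{\cQ\binom Xu}{\binom Xu}+\ip qX+\ip ru\Big]dt,
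\qquad \cQ=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}.
\end{equation}
Here and below, a matrix function on $\cM$ that multiplies a process at time $t$
is evaluated at $\alpha(t)$, and matrix inequalities hold at every point of
$\cM$. Our hypotheses are as follows.

\medskip
{\bf(H1)} $A,C:\cM\to\R^{n\times n}$ and $B,D:\cM\to\R^{n\times m}$.

\medskip
{\bf(H2)} $Q:\cM\to\R^{n\times n}$ and $R:\cM\to\R^{m\times m}$ are symmetric,
$S:\cM\to\R^{m\times n}$, and $R>0$, $Q-S^\top R^{-1}S>0$. Equivalently,
$\cQ\ge cI$ for some $c>0$.

\medskip
{\bf(H3)} There is a {\it stabilizer}, that is, a map
$\Gamma:\cM\to\R^{m\times n}$ such that for every $(x,\imath)$ the solution of
\begin{equation}\label{hom}
dZ=(A+B\Gamma)Z\,dt+(C+D\Gamma)Z\,dW,\qquad Z(0)=x,\quad\alpha(0)=\imath,
\end{equation}
satisfies $\E\int_0^\infty|Z|^2dt<\infty$.

\medskip
{\bf(H4)} The processes $b,\sigma,q$ (in $\R^n$) and $r$ (in $\R^m$) are
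progressively measurable, and
$$\sup_{t\ge0}\int_t^{t+1}\xi(s)\,ds<\infty,\qquad\text{where }
\xi(t)=\E\big[|b(t)|^2+|\sigma(t)|^2+|q(t)|^2+|r(t)|^2\big].$$

\medskip
{\bf Problem (LQ)$_T$.} Given $(x,\imath)$, minimize $J_T$ over $\sU[0,T]$.

\medskip
This problem has a unique optimal pair $(\bar X^x_T,\bar u^x_T)$. The initial
regime $\imath$ is arbitrary and is left out of the notation. A {\it turnpike
property} asserts that, away from the ends of $[0,T]$, the optimal pair is close
to a pair which does not depend on $T$.

The term comes from economics \cite{DSS}. Exponential estimates for deterministic
control problems can be found in \cite{PZ,TZ,BP,GSS}. For stochastic
linear-quadratic (LQ) problems in continuous time, see Sun--Wang--Yong
\cite{SWY}, Sun--Yong \cite{SY} and Jian--Jin--Song--Yong \cite{JJSY}. Regime
switching was treated by Mei, Wang and Yong, first for $b,\sigma,q,r=0$
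\cite{MWY1} and then in the present setting \cite{MWY2}. The main result of the
latter paper, \cite[Theorem 4.1]{MWY2}, states that under (H1)--(H4), for all
$0\le t\le T$ and $x,x_\infty\in\R^n$,
\begin{equation}\label{MWY}
\begin{aligned}
&\E|\bar X^x_T(t)-\bar X^{x_\infty}_\infty(t)|^2
+\E\int_0^te^{-\frac\delta4(t-s)}|\bar u^x_T(s)-\bar u^{x_\infty}_\infty(s)|^2ds\\
&\qquad\le Ke^{-\frac\delta4t}|x-x_\infty|^2
+Ke^{-\frac\delta8(T-t)}\big(e^{-\frac\delta4t}|x|^2+h(t)\big).
\end{aligned}
\end{equation}
The limit pair $(\bar X_\infty,\bar u_\infty)$ is built from an algebraic Riccati
equation (ARE) and a backward stochastic differential equation (BSDE) on
$[0,\infty)$. The number $\delta>0$ is a decay rate of the limiting closed-loop
system, see \eqref{Ly}, and
\begin{equation}\label{h}
h(t)=\int_0^\infty e^{-\frac\delta4|t-s|}\xi(s)\,ds.
\end{equation}
Hypothesis (H6)$'$ of \cite{MWY2} asks that $h$ be bounded. Splitting the
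integral into unit intervals shows that this is equivalent to (H4), whatever the
value of $\delta$.

The proof in \cite{MWY2} compares the two feedback laws. It takes from
\cite{MWY1} the exponential convergence of the differential Riccati equation. It
then transforms the finite-horizon BSDEs into a dissipative form, treats a
terminal layer separately, and derives weighted convergence rates for all their
components. The extension to mean-field problems in \cite{MRW} also rests on the
convergence of Riccati equations and BSDEs.

We prove \eqref{MWY} without computing the finite-horizon feedback. A single
identity writes the first variation of $J_T$ in terms of the limiting feedback
and a boundary term at time $T$. Testing it with the difference of the two
controls bounds the error at time $T$. Testing it with the same variation,
switched off at time $t$, gains the factor $e^{-\delta(T-t)}$. The remaining work
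is to construct the limit pair, which is needed to state the theorem, and to
bound its second moment. We include that work in full. The only results we quote
are It\^o's formula and the well-posedness of linear SDEs and BSDEs on bounded
intervals.

The closest argument we know is that of Breiten and Pfeiffer
\cite[Section 2.2]{BP} for deterministic problems. They bound the terminal state
by an energy estimate and then use it as a terminal datum for the optimality
system decoupled by the ARE. Our two steps follow this order. We replace the
optimality system and its weighted estimates by a truncated variation, so
Problem (LQ)$_T$ needs no adjoint process. The identity itself is a polarized
form of the classical completion of squares. For related uses of that device in
stochastic problems, see \cite{SOFBG} (turnpikes in discrete time) and
\cite{LT} (ergodic control).

Section \ref{s2} records the optimality condition, and Section \ref{s3} defines
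the limit pair. The theorem is proved in Section \ref{s4}. Section \ref{s5}
contains some remarks, and Section \ref{s6} proves the two propositions of
Section \ref{s3}.

\section{Optimality Condition for Problem (LQ)$_T$}\label{s2}

We assume (H1)--(H4) from now on and write $\|Y\|=(\E|Y|^2)^{1/2}$. A
{\it variation} is a pair $(Z,z)$ with $z\in\sU[0,T]$ and
\begin{equation}\label{var}
dZ=(AZ+Bz)\,dt+(CZ+Dz)\,dW,\qquad Z(0)=0.
\end{equation}
If $X$ is the state of $u$, then $X+\varepsilon Z$ is the state of
$u+\varepsilon z$. The derivative of $J_T$ at $u$ in the direction $z$ is
therefore
\begin{equation}\label{dJ}
J_T'(u)z=\E\int_0^T\Big[\Ip{\cQ\binom Xu}{\binom Zz}+\ip qZ+\ip rz\Big]dt.
\end{equation}
By (H2), $J_T$ is a continuous, strongly convex quadratic functional on the
Hilbert space $\sU[0,T]$. Hence it has a unique minimizer $\bar u^x_T$, and
\begin{equation}\label{FOC}
J_T'(\bar u^x_T)z=0\qquad\text{for all }z\in\sU[0,T].
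\end{equation}

We shall use two standard facts. First, for a symmetric matrix function $F$ on
$\cM$, put $\Lambda[F](\imath)=\sum_\jmath\lambda_{\imath\jmath}F(\jmath)$. If
$dX_j=f_j\,dt+g_j\,dW$ for $j=1,2$, with square integrable coefficients and
initial values, then It\^o's formula (see \cite{YZ}) gives, for a.e.\ $t$,
\begin{equation}\label{Ito}
\frac d{dt}\E\ip{FX_1}{X_2}
=\E\big[\ip{\Lambda[F]X_1}{X_2}+\ip{Ff_1}{X_2}+\ip{FX_1}{f_2}+\ip{Fg_1}{g_2}\big],
\end{equation}
and $\E\ip{FX_1}{X_2}$ is absolutely continuous.

Second, consider a linear BSDE on $[0,T]$,
$$d\eta=-(H_1\eta+H_2\zeta+\varphi)\,dt+\zeta\,dW+dN,\qquad\eta(T)=\vartheta,$$
with bounded progressively measurable $H_1,H_2$, with $\varphi\in L^2_\F(0,T)$,
and with $\vartheta$ square integrable and $\mathscr F_T$-measurable. It has a
unique solution $(\eta,\zeta,N)$ such that $\eta$ is adapted and c\`adl\`ag with
$\E\sup_{[0,T]}|\eta|^2<\infty$, $\zeta\in L^2_\F(0,T)$, and $N$ is a square
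integrable martingale orthogonal to $W$ with $N(0)=0$. In these norms the
solution depends continuously on $\vartheta$; see \cite[Section 5]{EPQ} and
\cite{KP}. Solutions of BSDEs are always taken in this class on bounded
intervals. By the Burkholder--Davis--Gundy inequality, the stochastic integrals
in the product rules below have mean zero.

\section{The Limit Pair}\label{s3}

For $\Gamma:\cM\to\R^{m\times n}$, write $A^\Gamma=A+B\Gamma$,
$C^\Gamma=C+D\Gamma$ and
$$\cL_\Gamma F=\Lambda[F]+FA^\Gamma+(A^\Gamma)^\top F+(C^\Gamma)^\top FC^\Gamma.$$
For $F\ge0$, put
\begin{gather*}
R_F=R+D^\top FD,\qquad\Gamma_F=-R_F^{-1}(B^\top F+D^\top FC+S),\\
\cR(F)=\Lambda[F]+FA+A^\top F+C^\top FC+Q-\Gamma_F^\top R_F\Gamma_F.
\end{gather*}
The next result is well known; see \cite{Won,LZR,MWY1} for various forms of it.
A short proof is given in Section \ref{s6}.

\begin{proposition}\label{ARE}
The ARE $\cR(P)=0$ has exactly one solution $P>0$. With $\Theta=\Gamma_P$, there
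are a matrix function $\Sigma>0$ on $\cM$ and a number $\delta>0$ such that
\begin{equation}\label{Ly}
\cL_\Theta\Sigma\le-\delta\Sigma.
\end{equation}
\end{proposition}

Fix {\it any} pair $(\Sigma,\delta)$ with these properties, so that the choice
made in \cite{MWY2} is covered, and define $h$ by \eqref{h}. The triangle
inequality gives
\begin{equation}\label{slow}
h(s)\le e^{\frac\delta4|t-s|}h(t),\qquad s,t\ge0.
\end{equation}
From now on, $K$ denotes a constant that depends only on $A,B,C,D,\cQ$, the
generator, $\Sigma$ and $\delta$. Its value may change between occurrences.

\begin{lemma}\label{stab}
Let $Z$ solve
\begin{equation}\label{fwd}
dZ=(A^\Theta Z+f)\,dt+(C^\Theta Z+g)\,dW
\end{equation}
on $[s,t]$, with $f,g\in L^2_\F(s,t)$ and $\|Z(s)\|<\infty$. Then
$$\|Z(t)\|^2\le Ke^{-\delta(t-s)}\|Z(s)\|^2
+K\int_s^te^{-\frac\delta2(t-\tau)}\big(\|f(\tau)\|^2+\|g(\tau)\|^2\big)d\tau.$$
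\end{lemma}

\begin{proof}
The function $V=\E\ip{\Sigma Z}Z$ is comparable to $\|Z\|^2$. By \eqref{Ito} and
\eqref{Ly},
$$V'\le-\delta V+\E\big[2\ip{\Sigma Z}f+2\ip{\Sigma C^\Theta Z}g+\ip{\Sigma g}g\big].$$
By linearity we may treat the cases $f=g=0$ and $Z(s)=0$ separately. In the
first, $V'\le-\delta V$. In the second, Young's inequality gives
$V'\le-\frac\delta2V+K(\|f\|^2+\|g\|^2)$. Integrate each inequality.
\end{proof}

Set $\varphi=Pb+(C^\Theta)^\top P\sigma+\Theta^\top r+q$, and consider on
$[0,\infty)$ the BSDE
\begin{equation}\label{BSDE}
d\eta=-\big[(A^\Theta)^\top\eta+(C^\Theta)^\top\zeta+\varphi\big]dt+\zeta\,dW+dN.
\end{equation}
For solutions of \eqref{fwd} and \eqref{BSDE} on $[s,t]$, the product rule reads
\begin{equation}\label{dual}
\E\ip{\eta(t)}{Z(t)}-\E\ip{\eta(s)}{Z(s)}
=\E\int_s^t\big[\ip\eta f+\ip\zeta g-\ip\varphi Z\big]d\tau.
\end{equation}
Given a solution of \eqref{BSDE}, put
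\begin{equation}\label{v}
v=-R_P^{-1}\big(B^\top\eta+D^\top\zeta+D^\top P\sigma+r\big).
\end{equation}
The {\it limit pair} $(\bar X^x_\infty,\bar u^x_\infty)$ is the solution of
\eqref{state} under the feedback
\begin{equation}\label{lim}
\bar u^x_\infty=\Theta\bar X^x_\infty+v,
\end{equation}
where the solution of \eqref{BSDE} is selected by the following proposition. Its
proof is also in Section \ref{s6}.

\begin{proposition}\label{limit}
Equation \eqref{BSDE} has exactly one solution with
$\sup_{t\ge0}\|\eta(t)\|<\infty$. For this solution,
\begin{equation}\label{bound}
\|\eta(t)\|^2+\|\bar X^x_\infty(t)\|^2\le K\big(e^{-\delta t}|x|^2+h(t)\big),
\qquad t\ge0.
\end{equation}
\end{proposition}

\begin{remark}
This is the limit pair of \cite{MWY2}. There $N$ is written as an integral
against the compensated jumps of $\alpha$, and the chosen solution satisfies
$\|\eta(t)\|^2\le Kh(t)$. Some growth condition is needed for uniqueness, since
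\eqref{BSDE} includes the equation $d\eta=\eta\,dt$.
\end{remark}

\section{Strong Turnpike Property}\label{s4}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}, and let $\Sigma>0$ and $\delta>0$ satisfy \eqref{Ly}. For
all $T>0$, $t\in[0,T]$, $x\in\R^n$ and $\imath\in\cM$,
\begin{equation}\label{main1}
\begin{aligned}
&\E|\bar X^x_T(t)-\bar X^x_\infty(t)|^2
+\E\int_0^t\big(|\bar X^x_T-\bar X^x_\infty|^2+|\bar u^x_T-\bar u^x_\infty|^2\big)ds\\
&\qquad\le Ke^{-\delta(T-t)}\big(e^{-\delta T}|x|^2+h(T)\big).
\end{aligned}
\end{equation}
Moreover, for every $x_\infty\in\R^n$,
\begin{equation}\label{main2}
\begin{aligned}
&\E|\bar X^x_T(t)-\bar X^{x_\infty}_\infty(t)|^2
+\E\int_0^te^{-\frac\delta4(t-s)}|\bar u^x_T(s)-\bar u^{x_\infty}_\infty(s)|^2ds\\
&\qquad\le Ke^{-\frac\delta4t}|x-x_\infty|^2
+Ke^{-\frac{3\delta}4(T-t)}\big(e^{-\delta t}|x|^2+h(t)\big).
\end{aligned}
\end{equation}
In particular, \eqref{MWY} holds.
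\end{theorem}

Since $h$ is bounded, the right side of \eqref{main2} is exponentially small in
$T$ on every interval $[\varepsilon T,(1-\varepsilon)T]$ with
$0<\varepsilon<\frac12$. The proof rests on the following identity. It shows that
the limit pair satisfies the optimality condition \eqref{FOC} up to a term at
time $T$.

\begin{lemma}\label{identity}
Let $u\in\sU[0,T]$ have state $X$, and let $(Z,z)$ be a variation. Then
\begin{equation}\label{key}
J_T'(u)z=\E\int_0^T\ip{R_P(u-\Theta X-v)}{z-\Theta Z}\,dt
-\E\ip{PX(T)+\eta(T)}{Z(T)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $k=z-\Theta Z$. Then $Z$ solves \eqref{fwd} with $f=Bk$, $g=Dk$ and $Z(0)=0$.
The ARE and the definition of $\Theta$ say that
$$\cQ+\begin{pmatrix}\Lambda[P]+PA+A^\top P+C^\top PC&PB+C^\top PD\\
B^\top P+D^\top PC&D^\top PD\end{pmatrix}
=\begin{pmatrix}-\Theta^\top\\ I\end{pmatrix}R_P\begin{pmatrix}-\Theta&I\end{pmatrix}.$$
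Hence \eqref{Ito} and \eqref{dJ} give
\begin{align*}
J_T'(u)z+\E\ip{PX(T)}{Z(T)}
&=\E\int_0^T\big[\ip{R_P(u-\Theta X)}k+\ip{Pb+q}Z\\
&\hspace{22mm}+\ip{P\sigma}{C^\Theta Z+Dk}+\ip r{\Theta Z+k}\big]dt\\
&=\E\int_0^T\big[\ip{R_P(u-\Theta X)+D^\top P\sigma+r}k+\ip\varphi Z\big]dt.
\end{align*}
By \eqref{dual},
$$\E\ip{\eta(T)}{Z(T)}=\E\int_0^T\big[\ip{B^\top\eta+D^\top\zeta}k-\ip\varphi Z\big]dt.$$
Add the two equalities and use \eqref{v}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Set
$$Y=\bar X^x_T-\bar X^x_\infty,\qquad y=\bar u^x_T-\bar u^x_\infty,\qquad
w=y-\Theta Y,\qquad G=P\bar X^x_\infty(T)+\eta(T).$$
Then $(Y,y)$ is a variation, and $w=\bar u^x_T-\Theta\bar X^x_T-v$ by
\eqref{lim}. The process $Y$ solves \eqref{fwd} with $f=Bw$, $g=Dw$ and $Y(0)=0$.
Lemma \ref{stab}, Fubini's theorem and $y=\Theta Y+w$ give
\begin{equation}\label{Yw}
\|Y(t)\|^2+\int_0^t\big(\|Y\|^2+\|y\|^2\big)ds\le K\int_0^t\|w\|^2ds,
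\qquad t\in[0,T].
\end{equation}

\medskip
{\it Step 1. The full variation.} By \eqref{dJ}, \eqref{FOC} and \eqref{key} with
$u=\bar u^x_\infty$,
$$\E\int_0^T\Ip{\cQ\binom Yy}{\binom Yy}ds
=J_T'(\bar u^x_T)y-J_T'(\bar u^x_\infty)y=\E\ip G{Y(T)}.$$
Together with \eqref{Yw} and (H2), this yields
$$\|Y(T)\|^2\le K\int_0^T\|y-\Theta Y\|^2ds\le K\|G\|\,\|Y(T)\|.$$
Thus $\|Y(T)\|\le K\|G\|$.

\medskip
{\it Step 2. The truncated variation.} Fix $t\in[0,T]$. Let $Z=Y$ on $[0,t]$, and
continue $Z$ on $[t,T]$ by \eqref{fwd} with $f=g=0$. With
$z=\Theta Z+w{\bf1}_{[0,t]}$, the pair $(Z,z)$ is a variation. By \eqref{FOC} and
\eqref{key} with $u=\bar u^x_T$,
$$\E\int_0^t\ip{R_Pw}w\,ds=\E\ip{G+PY(T)}{Z(T)}.$$
We have $R_P\ge cI$, and Step 1 gives $\|G+PY(T)\|\le K\|G\|$. Lemma \ref{stab}
on $[t,T]$ and \eqref{Yw} then show that
$$\int_0^t\|w\|^2ds\le K\|G\|e^{-\frac\delta2(T-t)}\|Y(t)\|
\le K\|G\|e^{-\frac\delta2(T-t)}\Big(\int_0^t\|w\|^2ds\Big)^{1/2}.$$
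Therefore
\begin{equation}\label{wG}
\int_0^t\|w\|^2ds\le Ke^{-\delta(T-t)}\|G\|^2.
\end{equation}
Since $\|G\|^2\le K(e^{-\delta T}|x|^2+h(T))$ by \eqref{bound}, the estimates
\eqref{Yw} and \eqref{wG} prove \eqref{main1}.

\medskip
{\it Step 3. Different initial states.} The difference
$\Delta=\bar X^x_\infty-\bar X^{x_\infty}_\infty$ solves \eqref{fwd} with
$f=g=0$, and $\bar u^x_\infty-\bar u^{x_\infty}_\infty=\Theta\Delta$. Lemma
\ref{stab} gives $\|\Delta(s)\|^2\le Ke^{-\delta s}|x-x_\infty|^2$, so
$$\|\Delta(t)\|^2+\int_0^te^{-\frac\delta4(t-s)}\|\Theta\Delta(s)\|^2ds
\le Ke^{-\frac\delta4t}|x-x_\infty|^2.$$
Combine this with \eqref{main1}, and use $e^{-\delta T}\le e^{-\delta t}$ and
$h(T)\le e^{\frac\delta4(T-t)}h(t)$, to obtain \eqref{main2}.
\end{proof}

\section{Concluding Remarks}\label{s5}

The two exponents in the term $e^{-\delta(T-t)}e^{-\delta T}|x|^2$ of
\eqref{main1} cannot be increased in general. Take one regime, $n=m=1$,
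$B=Q=R=1$, and all other data zero. Then $P=1$, $\Theta=-1$, and \eqref{Ly} holds
with $\delta=2$. Here $\bar X^x_T(t)=x\cosh(T-t)/\cosh T$ and
$\bar X^x_\infty(t)=xe^{-t}$, so
$$\bar X^x_T(t)-\bar X^x_\infty(t)=xe^{-T}\frac{\sinh t}{\cosh T}.$$
For $1\le t\le T$, the square of this difference is comparable to
$e^{-2(T-t)}e^{-2T}|x|^2$.

If $\xi$ is integrable on $[0,\infty)$, then $h(T)\to0$ by dominated convergence.
In that case \eqref{main1} with $t=T$ shows that the distance between the two
pairs in $L^2_\F(0,T)$ tends to zero, which is the conclusion of
\cite[Corollary 5.2]{MWY2}. Section 5 of \cite{MWY2} also discusses the
optimality of the limit pair, and a pointwise bound on the controls for bounded
data adapted to $\alpha$. Those statements are separate from the main theorem,
and we have not treated them.

\section{Proofs}\label{s6}

The first proof uses one step of the policy improvement of Kleinman \cite{Kl} and
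Wonham \cite{Won}. The second uses the customary duality between linear forward
and backward equations; compare \cite{GM}.

\begin{proof}[Proof of Proposition \ref{ARE}]
Put $Q^\Gamma=Q+S^\top\Gamma+\Gamma^\top S+\Gamma^\top R\Gamma$, so that
$Q^\Gamma\ge cI$ by (H2). For $F\ge0$, completing the square gives
\begin{equation}\label{sq}
\cL_\Gamma F+Q^\Gamma=\cR(F)+(\Gamma-\Gamma_F)^\top R_F(\Gamma-\Gamma_F).
\end{equation}
For a stabilizer $\Gamma$, define $F^\Gamma>0$ by
$\ip{F^\Gamma(\imath)x}x=\E\int_0^\infty\ip{Q^\Gamma Z}Z\,ds$, where $Z$ solves
\eqref{hom}. By the Markov property,
$$\ip{F^\Gamma(\imath)x}x=\E\int_0^t\ip{Q^\Gamma Z}Z\,ds+\E\ip{F^\Gamma Z(t)}{Z(t)}.$$
Differentiating at $t=0$ with \eqref{Ito} gives
$\cL_\Gamma F^\Gamma+Q^\Gamma=0$. Hence $\cR(F^\Gamma)\le0$ by \eqref{sq}.

The closed set $\mathcal K=\{F\ge0:\cR(F)\le0\}$ is therefore nonempty by (H3).
Choose $P\in\mathcal K$ minimizing $\sum_\imath\operatorname{tr}P(\imath)$, which
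is possible because the sublevel sets are compact. Let $\Theta=\Gamma_P$. By
\eqref{sq}, $\cL_\Theta P+Q^\Theta=\cR(P)\le0$. So, for the solution $Z$ of
\eqref{hom} with $\Gamma=\Theta$, formula \eqref{Ito} gives
$$\E\int_0^t\ip{Q^\Theta Z}Z\,ds\le\ip{P(\imath)x}x,\qquad t\ge0.$$
Thus $\Theta$ is a stabilizer and $F^\Theta\le P$. Since $F^\Theta\in\mathcal K$,
minimality forces $P=F^\Theta$. It follows that $P>0$ and
$\cR(P)=\cL_\Theta P+Q^\Theta=0$. Also $\cL_\Theta P\le-cI$, so \eqref{Ly} holds
with $\Sigma=P$ and small $\delta$.

Finally, let $P,P'>0$ be any two solutions, and keep the notation $\Theta$ and
$Z$ for $P$. By \eqref{sq}, $\cL_\Theta P=-Q^\Theta\le-cI$, so $\|Z(t)\|\to0$.
Again by \eqref{sq}, $\cL_\Theta(P'-P)\ge0$. Hence
$$\ip{(P'-P)(\imath)x}x\le\E\ip{(P'-P)Z(t)}{Z(t)}\to0\qquad(t\to\infty).$$
So $P'\le P$, and equality follows by symmetry.
\end{proof}

\begin{proof}[Proof of Proposition \ref{limit}]
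{\it Step 1. Construction and estimate of $\eta$.} Let $(\eta,\zeta,N)$ solve
\eqref{BSDE} on $[0,T]$. Apply \eqref{dual} on $[t,T]$ with $f=g=0$ and
$Z(t)=\eta(t)$. Lemma \ref{stab} gives
$\|Z(s)\|\le Ke^{-\frac\delta2(s-t)}\|\eta(t)\|$, and therefore
\begin{equation}\label{back}
\|\eta(t)\|\le Ke^{-\frac\delta2(T-t)}\|\eta(T)\|
+K\int_t^Te^{-\frac\delta2(s-t)}\|\varphi(s)\|\,ds.
\end{equation}
Since $\|\varphi\|^2\le K\xi$, the last integral is at most $Kh(t)^{1/2}$ by the
Cauchy--Schwarz inequality. The difference of two solutions satisfies
\eqref{back} without the integral. Letting $T\to\infty$ proves uniqueness among
solutions with $\sup_t\|\eta(t)\|<\infty$.

For existence, let $\eta^j$ solve \eqref{BSDE} on $[0,j]$ with $\eta^j(j)=0$. By
\eqref{back}, $\|\eta^j(t)\|^2\le Kh(t)$, and for $l>j\ge T$,
$$\|\eta^l(T)-\eta^j(T)\|^2\le Ke^{-\delta(j-T)}h(j).$$
As $h$ is bounded, $(\eta^j(T))_j$ is a Cauchy sequence. By continuous dependence
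on the terminal value, the solutions converge on every $[0,T]$. The limit solves
\eqref{BSDE} on $[0,\infty)$ and satisfies $\|\eta(t)\|^2\le Kh(t)$.

\medskip
{\it Step 2. Estimate of $\bar X^x_\infty$.} Apply It\^o's formula to
$e^{\frac\delta2s}|\eta(s)|^2$ on $[0,t]$. Discard the nonnegative terms coming
from $\eta(0)$, from the derivative of the weight and from $[N]$. This gives
\begin{align*}
\|\eta(t)\|^2
&\ge\E\int_0^te^{-\frac\delta2(t-s)}\Big[|\zeta|^2
-2\ip\eta{(A^\Theta)^\top\eta+(C^\Theta)^\top\zeta+\varphi}\Big]ds\\
&\ge\int_0^te^{-\frac\delta2(t-s)}\Big[\frac12\|\zeta\|^2-K\big(\|\eta\|^2+\xi\big)\Big]ds.
\end{align*}
By Step 1, \eqref{slow} and \eqref{h}, both $\|\eta(t)\|^2$ and
$\int_0^te^{-\frac\delta2(t-s)}(\|\eta\|^2+\xi)\,ds$ are at most $Kh(t)$. Hence
$$\int_0^te^{-\frac\delta2(t-s)}\big(\|\eta\|^2+\|\zeta\|^2+\xi\big)ds\le Kh(t).$$
Now $\bar X^x_\infty$ solves \eqref{fwd} with $f=Bv+b$ and $g=Dv+\sigma$, and
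\eqref{v} gives $\|f\|^2+\|g\|^2\le K(\|\eta\|^2+\|\zeta\|^2+\xi)$. Lemma
\ref{stab} yields $\|\bar X^x_\infty(t)\|^2\le K(e^{-\delta t}|x|^2+h(t))$, which
completes the proof of \eqref{bound}.
\end{proof}

\end{document}
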